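\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FNP}{\mathrm{FNP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\cF}{\mathsf{FNR}^*}
\newcommand{\mF}{\mathsf{mFNR}^*}
\newcommand{\dF}{\mathsf{dFNR}^*}
\newcommand{\nrm}[1]{\|#1\|_*}
\newcommand{\Pind}{\mathcal{P}_{\rm ind}}
\newcommand{\Pnull}{\mathcal{P}_{\rm null}}

\begin{document}

\title{Large-scale Multiple Testing without Randomization:\\ Fundamental Limits of Monotone or Robust FDR Control}
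\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nie and Wu showed that, in the two-group model, the optimal tradeoff between the false discovery rate (FDR) and the false non-discovery rate (FNR) is the convex minorant of the marginal tradeoff, and that deterministic rules attain it. We determine how much of this gain survives when the FDR must be controlled for every configuration of true and false hypotheses. We consider deterministic rules that are either monotone and valid for independent $p$-values, or valid whenever the null $p$-values are independent. For every two-group model with a nonincreasing $p$-value density, we find the exact asymptotic tradeoff of both classes. It is the same for both: the constraint on the mean of the false discovery proportion (FDP) is replaced by a constraint on an explicit sub-exponential norm. In the Gaussian location model at small FDR levels, this tradeoff lies strictly between that of the oracle Benjamini--Hochberg procedure and the convex minorant.

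For the second class we also prove a finite-sample bound that does not depend on the number of hypotheses. FDR control at level $\alpha$ forces the probability of making at least $k$ rejections with an FDP of at least $\gamma>e\alpha$ to be at most $\exp(-\gamma/(e\alpha))+o(1)$ as $k\to\infty$. The constant $e$ is optimal.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and problem formulation}

A multiple testing rule maps $p$-values $p=(p_1,\dots,p_n)\in[0,1]^n$ to a rejection set $R\subset[n]$. Let $\mathcal H_0$ be the set of true nulls, and write $n_0=|\mathcal H_0|$, $K=|R|$ and $V=|R\cap\mathcal H_0|$. The false discovery and false non-discovery proportions are
\[
\FDP=\frac{V}{1\vee K},\qquad \FNP=\frac{n-n_0-(K-V)}{1\vee(n-K)}.
\]
Their expectations are the FDR \cite{BH95} and the FNR \cite{GW02}. Genovese and Wasserman \cite{GW02} asked how small the FNR can be when the FDR is at most $\alpha$.

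We evaluate the FNR in the \emph{two-group model}. Here the pairs $(\theta_i,p_i)$ are iid, and hypothesis $i$ is null ($\theta_i=0$) with probability $\pi_0=1-\pi_1\in(0,1)$. Null $p$-values are uniform, and non-null $p$-values have a density $f_1$. \emph{Throughout, $f_1$ is nonincreasing.} The main example is the Gaussian location model, in which $p_i=1-\Phi(X_i)$ and $X_i\mid\theta_i\sim\mathcal N(\mu\theta_i,1)$ with $\mu>0$.

Let $\mF(\alpha)$ be the optimal tradeoff between the marginal FDR and the marginal FNR. It is attained by a fixed threshold \cite{SC07}, and \eqref{eq:m} below gives a formula. Nie and Wu \cite{NW23} proved that, when the FDR is also evaluated in the two-group model, the smallest FNR converges to the greatest convex minorant of $\mF$, that is, to
\begin{equation}\label{eq:NW}
\cF(\alpha)=\inf\{\E[\mF(Z)]:\ \E[Z]\le\alpha\}.
\end{equation}
The infimum is over random variables $Z\in[0,1]$. Their oracle tosses a coin to choose between two thresholds, and $Z$ is the resulting FDP. They also observe that deterministic rules do equally well, because one observation can serve as the coin.

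In practice an FDR procedure is expected to be valid whichever hypotheses are false. Under that requirement the last observation is no longer a usable coin, since its hypothesis may be false and its $p$-value zero. This paper asks how much of \eqref{eq:NW} a deterministic rule can then attain.

A \emph{configuration} consists of a set $\mathcal H_0$ and a law for $p$ such that $\Prob(p_i\le t)\le t$ for all $i\in\mathcal H_0$ and $t\in[0,1]$. Let $\Pind$ be the set of configurations in which all $p$-values are independent. Let $\Pnull\supset\Pind$ be the set of those in which the null $p$-values are independent, while the others may depend on them arbitrarily, as in \cite{Su18}. We call a rule
\begin{itemize}
\item \emph{valid} at level $\alpha$ if $\FDR\le\alpha$ on $\Pind$, and \emph{robustly valid} if $\FDR\le\alpha$ on $\Pnull$;
\item \emph{deterministic} if $R$ is a Borel function of $p$ (a randomized rule may also use an auxiliary variable independent of the data);
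\item \emph{monotone} if $K$ is nonincreasing in each $p_i$, as in \cite{BR08};
\item \emph{symmetric} if it commutes with permutations of the hypotheses.
\end{itemize}
The Benjamini--Hochberg (BH) procedure, its adaptive version in \cite{STS04}, and all step-up and step-down procedures with fixed critical values are deterministic and monotone. For a class $\mathcal C$ of level-$\alpha$ rules, let $\mathsf{FNR}_n^{\mathcal C}(\alpha)$ be the infimum over $\mathcal C$ of the FNR in the two-group model. As in \cite{NW23}, the rule may be tuned to $(\pi_0,f_1)$. Its validity, however, may not depend on that model being correct.

\subsection{The largest $p$-value as a coin}

One might expect these requirements to remove the benefit of a coin altogether. They do not.

\begin{example}\label{ex:coin}
Let $c=1/(e\alpha)$. Reject every hypothesis if $\max_ip_i\le1-c/n$, and reject none otherwise. This rule is deterministic, monotone and symmetric. It is robustly valid, because
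\[
\FDR\le\frac{n_0}{n}\,e^{-cn_0/n}\le\frac1{ec}=\alpha.
\]
In the Gaussian location model it rejects with probability tending to $\exp(-\pi_0/(e\alpha))$. For $\pi_0=0.75$, $\mu=1$ and $\alpha=0.3$, its limiting FNR is about $0.15$, whereas $\mF(\alpha)$ is about $0.22$.
\end{example}

With an external coin, the model FDR would be $\alpha$ at the rejection probability $\alpha/\pi_0$. For $\pi_0=0.75$ and $\alpha=0.05$ this is $0.067$, against $0.004$ in Example~\ref{ex:coin}. We show that this exponential loss is unavoidable for deterministic rules that are monotone or robustly valid. For these rules the largest $p$-value is the best available coin.

\subsection{Main results}

For a random variable $Z\ge0$, define
\begin{equation}\label{eq:norm}
\nrm{Z}=\sup_{0<x\le1}\ x\int_0^\infty\Prob(Z>z)^x\,dz.
\end{equation}
The term $x=1$ equals $\E[Z]$. For $x=1/r$ the integral is the Lorentz $L^{r,1}$ norm, so \eqref{eq:norm} is a variant of the sub-exponential norm $\sup_{r\ge1}\|Z\|_{L^r}/r$. Set
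\begin{equation}\label{eq:d}
\dF(\alpha)=\inf\{\E[\mF(Z)]:\ Z\in[0,1],\ \nrm{Z}\le\alpha\}.
\end{equation}
Then $\cF\le\dF\le\mF$. Finally, let $f=\pi_0+\pi_1f_1$, and put
\[
\bar\pi=f(1-)\in[\pi_0,1],\qquad \kappa=\pi_0/\bar\pi.
\]
Thus $\bar\pi$ is the largest null proportion compatible with $f$ \cite{GW04}. We have $\kappa=1$ whenever $f_1(1-)=0$, as in the Gaussian location model.

\begin{theorem}[Optimal deterministic FDR control]\label{thm:main}
Fix $\alpha\in(0,1)$ and a two-group model with nonincreasing $f_1$.
\begin{enumerate}
\item[(a)] Let $\mathcal C$ be the class of deterministic monotone valid rules, or the class of deterministic robustly valid rules. Then
\[
\lim_{n\to\infty}\mathsf{FNR}_n^{\mathcal C}(\alpha)=\dF(\kappa\alpha).
\]
The limit is attained by rules that are at once deterministic, monotone, symmetric and robustly valid.
\item[(b)] Let $\mathcal C$ be the class of all valid rules. Then $\lim_{n\to\infty}\mathsf{FNR}_n^{\mathcal C}(\alpha)=\cF(\kappa\alpha)$. This limit is attained by randomized monotone robustly valid rules, and also by deterministic symmetric valid rules.
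\end{enumerate}
\end{theorem}

Part (a) is the main result. Part (b) shows that its assumptions are needed. The convex minorant returns if we allow randomization, or if we give up both monotonicity and robustness.

The norm appears because FDR control by a deterministic rule restricts the whole distribution of the FDP. For robustly valid rules this holds for every $n$ and without a model.

\begin{theorem}[FDR control implies a sub-exponential FDP]\label{thm:tail}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] Consider any deterministic rule that is robustly valid at level $\alpha$. For every $n$ and every integer $k\ge2$, under every configuration in $\Pnull$ and in every two-group model,
\[
\nrm{\FDP\cdot\ind{K\ge k}}\le\alpha_k:=\alpha+3\Big(\frac{\log k}{k}\Big)^{1/3}.
\]
Consequently, for $\gamma\ge e\alpha_k$ and $r\ge1$,
\begin{equation}\label{eq:tail}
\Prob(\FDP\ge\gamma,\,K\ge k)\le e^{-\gamma/(e\alpha_k)},\qquad \E[\FDP^r\ind{K\ge k}]\le(r\alpha_k)^r.
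\end{equation}
\item[(b)] Consider a two-group model in which $f_1$ is nonincreasing, $f_1(0+)=\infty$ and $f_1(1-)=0$. For every $Z\in[0,\pi_0]$ with $\nrm Z\le\alpha$, there are deterministic, monotone, symmetric and robustly valid rules such that $K\in\{0\}\cup[n^{3/4},n]$ and $\FDP\to Z$ in distribution.
\end{enumerate}
\end{theorem}

By part (b) and Lemma~\ref{lem:norm} below, the bounds \eqref{eq:tail} are asymptotically attained whenever $e\alpha\le\gamma<1$ and $er\alpha<1$, respectively. The restriction $K\ge k$ cannot be dropped. The rule that tests only the first hypothesis, at level $\alpha$, can have $\FDP=1$ with probability $\alpha$.

The proofs view the false hypotheses as a coalition that tries to bias a coin, as in the collective coin-flipping problem of Ben-Or and Linial \cite{BL90}. For monotone rules we use the influence inequality of \cite{KKL88,BKKKL92}. The event in Example~\ref{ex:coin} is the standard example of an outcome that no small coalition can force \cite{Fri04,FHHHZ19}, and our separate treatment of rare and typical values is in the spirit of \cite{FHHHZ19}. In our problem the coalition may contain any fraction $1-x$ of the nulls, but recruiting them multiplies the FDP by $x$. This balance gives the supremum in \eqref{eq:norm}.

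\subsection{How far Benjamini--Hochberg can be improved}

In the Gaussian location model, the oracle BH procedure, which runs at level $\alpha/\pi_0$, has limiting FNR $\mF(\alpha)$ \cite{NW23}. Rejecting nothing gives an FNR of $\pi_1$. We compare the three tradeoffs through their gains over that value.

\begin{theorem}[Three distinct tradeoffs]\label{thm:gauss}
In the Gaussian location model, fix $\mu>0$ and $\pi_0\in(0,1)$, and let $\ell=\log(1/\alpha)$. As $\alpha\downarrow0$,
\begin{align*}
\log\big(\pi_1-\mF(\alpha)\big)&=-\frac{\ell^2}{2\mu^2}+O(\ell),\\
\log\big(\pi_1-\dF(\alpha)\big)&=-\frac{\ell^2}{2\mu^2}+\frac{\ell\log\ell}{\mu^2}+O(\ell),\\
\log\big(\pi_1-\cF(\alpha)\big)&=-\ell+O(1).
\end{align*}
In particular, $\cF(\alpha)<\dF(\alpha)<\mF(\alpha)$ for all sufficiently small $\alpha$.
\end{theorem}

The rules of Theorem~\ref{thm:main}(a) therefore multiply the gain of oracle BH by more than any power of $1/\alpha$. Their own gain is still smaller than any power of $\alpha$, while the gain of the compound oracle is of order $\alpha$. The next proposition gives two comparisons for general nonincreasing $f_1$.

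\begin{proposition}\label{prop:compare}
\begin{enumerate}
\item[(a)] If \eqref{eq:NW} has a minimizer that takes at most two values, the larger with probability at least $1/e$, then $\dF(\alpha)=\cF(\alpha)$.
\item[(b)] If $\pi_1-\mF(\alpha)\sim c\alpha^r$ as $\alpha\downarrow0$, with $c>0$ and $r\ge1$, then $\pi_1-\dF(\alpha)\sim r^rc\alpha^r$.
\end{enumerate}
\end{proposition}

Besides \cite{NW23}, the closest earlier results are the following. Heller and Rosset \cite{HR21} characterize the optimal rule for finite $n$ when the FDR is evaluated in the model. Rosset et al.\ \cite{RHPA22} optimize under frequentist constraints and compute solutions for small numbers of hypotheses. Finner, Dickhaus and Roters \cite{FDR09} study asymptotic optimality among procedures built from a fixed rejection curve. Gao and Roquain \cite{GR26} obtain near-optimality among adaptive BH procedures whose estimate of $\pi_0$ concentrates. Uniform improvements of BH and of its adaptive versions are given in \cite{Goe26,IWR26}.

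Theorem~\ref{thm:main} assumes neither a particular form for the rule nor any concentration. The rules that attain it run BH at a level determined by the largest $p$-value, and this level in general remains random in the limit.

\subsection{Organization}

Section~\ref{sec:prelim} collects the lemmas, including two on biasing a coin computed from the data. Section~\ref{sec:proofs} proves Theorems~\ref{thm:main} and~\ref{thm:tail}. Section~\ref{sec:ext} gives two extensions, and Section~\ref{sec:disc} concludes. Theorem~\ref{thm:gauss} and Proposition~\ref{prop:compare} are proved in Appendix~\ref{app:gauss}, and the auxiliary lemmas in Appendix~\ref{app:aux}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Auxiliary definitions and lemmas}

Let $F$ be the distribution function of $f$. It is concave, continuous and strictly increasing on $[0,1]$. Define
\[
a(u)=\frac{\pi_0F^{-1}(u)}{u},\qquad b(u)=1-\frac{\pi_0(1-F^{-1}(u))}{1-u},
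\]
with $a(0)=0$ and $b(1)=0$. Since $F^{-1}$ is convex, $a$ is nondecreasing and $b$ is nonincreasing on $[0,1]$. Also, $a$ is continuous on $(0,1]$ and $b$ is continuous on $[0,1)$. These are the functions of \cite[Section 2]{NW23}, where it is shown that
\begin{equation}\label{eq:m}
\mF(z)=\inf\{b(u):\ u\in[0,1],\ a(u)\le z\}.
\end{equation}
Our proofs use $\mF$ only through this formula. Note that $\mF(0)=\pi_1$ and that $\mF(z)=0$ for $z\ge\pi_0$.

The decomposition $f=\bar\pi+(f-\bar\pi)$ defines a model with the same law for $p$ and with null probability $\bar\pi$. We call it the \emph{relabeled model}. If $\bar\pi=1$, it is the global null. Its version of $a$ is $\bar a=a/\kappa$.

\begin{lemma}\label{lem:norm}
If $\nrm Z\le\alpha$, then $\Prob(Z\ge\gamma)\le e^{-\gamma/(e\alpha)}$ for $\gamma\ge e\alpha$, and $\E[Z^r]\le(r\alpha)^r$ for $r\ge1$. For $r\ge1$, the variable $Z_r=er\alpha\cdot\Bern(e^{-r})$ has $\nrm{Z_r}=\alpha$ and attains both bounds, the first at $\gamma=er\alpha$.
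\end{lemma}

The next lemma is a one-sided form of the approximation of partial sums of local false discovery rates in \cite{NW23}.

\begin{lemma}\label{lem:lln}
Let $(\theta_i,p_i)$ be iid, with null probability $\pi\in(0,1]$ and uniform null $p$-values. Suppose that $p_i$ has a nonincreasing marginal density $h$, with distribution function $H$. Then every sequence of possibly randomized rules satisfies
\[
V/n\ge\pi H^{-1}(K/n)-o_P(1).
\]
\end{lemma}

In particular, for each fixed $\tau>0$,
\begin{align}
\FNP&\ge b(K/n)-o_P(1)&&\text{on }\{K\le(1-\tau)n\}\text{ in the two-group model},\label{eq:fnp}\\
\FDP&\ge\bar a(K/n)-o_P(1)&&\text{on }\{K\ge\tau n\}\text{ in the relabeled model}.\label{eq:fdp}
\end{align}

\subsection{Biasing a data-driven coin}

An \emph{$x$-random subset} contains each index independently with probability $x$, and is independent of the data. The following lemma is a consequence of Shearer's entropy argument \cite{CGFS86} and is closely related to Finner's inequality \cite{Fin92}. We include the proof.

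\begin{lemma}\label{lem:entropy}
Let $\omega=(\omega_i)_{i\in I}$ be a finite family of independent random vectors, and let $A$ be an event of probability $q$ determined by $\omega$. Let $S$ be an $x$-random subset of $I$, with $x\in(0,1]$, and put $g=\Prob(A\mid S,\omega_S)$. Then
\[
\E[g^\epsilon]\ge q^{\epsilon+(1-\epsilon)x}\quad\text{for all }\epsilon\in(0,1),\qquad\text{and}\qquad\Prob(g>0)\ge q^x.
\]
\end{lemma}

\begin{proof}
Assume $q>0$ and order $I$. Let $P=\bigotimes_iP_i$ be the law of $\omega$, and let $Q=P(\cdot\mid A)$. Put $d_i=\E_Q[\KL(Q_{\omega_i\mid\omega_{<i}}\|P_i)]$. The chain rule gives $\sum_id_i=\log(1/q)$.

Fix a set $s\subset I$, and let $g_s=P(A\mid\omega_s)$. The marginal $Q_s$ has density $g_s/q$ with respect to $P_s$. Expand $\KL(Q_s\|P_s)$ by the chain rule. The term for $i\in s$ conditions on only some of the coordinates before $i$, so by convexity it is at most $d_i$. Hence $\KL(Q_s\|P_s)\le\sum_{i\in s}d_i$. By Jensen's inequality,
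\[
\E_P[g_s^\epsilon]=q\,\E_Q[g_s^{\epsilon-1}]\ge q\,e^{-(1-\epsilon)\E_Q[\log g_s]}=q^\epsilon e^{-(1-\epsilon)\KL(Q_s\|P_s)}.
\]
Average over $s=S$ and apply Jensen's inequality again, using $\E[\sum_{i\in S}d_i]=x\log(1/q)$. This proves the first claim. The second follows from $\ind{g>0}\ge g^\epsilon$ by letting $\epsilon\downarrow0$.
\end{proof}

Thus a coalition that controls the coordinates outside $S$, and sees those in $S$, can raise a probability $q$ to $q^x$. For monotone events, almost the same can be achieved without seeing anything, and with only a small change in the empirical distribution of the $p$-values. Call $A$ a \emph{lower set} if $p\in A$ and $p'\le p$ coordinatewise imply $p'\in A$.

\begin{lemma}\label{lem:bias}
Fix $\eta,\epsilon\in(0,1/2)$, $x\in(0,1]$ and $d\ge1$. Let $p_1,\dots,p_n$ be iid with law $F$, and let $S$ be an $x$-random subset of $[n]$. There is a constant $C$ such that the following holds for all large $n$. For any Borel lower sets $A_1,\dots,A_d\subset[0,1]^n$, there is a nonrandom $J\subset[n]$ with $|J|\le Cn/\log n$ such that the vector
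\begin{equation}\label{eq:tilde}
\tilde p_i=\begin{cases}0,&i\in J,\\ p_i,&i\in S\setminus J,\\ (1-\eta)p_i,&i\notin S\cup J\end{cases}
\end{equation}
satisfies $\Prob(\tilde p\in A_j)\ge(1-\epsilon)\,(\Prob(p\in A_j)-\epsilon)_+^x$ for every $j$.
\end{lemma}

We use the influence inequality of \cite{BKKKL92} in the form given in \cite[Theorem 2.3 and (2.3)]{GJN16}. Let $B$ be an event determined by $m$ iid variables. The influence of variable $i$ is the probability that the conditional probability of $B$, given all other variables, lies strictly between $0$ and $1$. The inequality states that some variable has influence at least
\begin{equation}\label{eq:kkl}
c_0\,\Prob(B)(1-\Prob(B))\,\frac{\log m}{m},
\end{equation}
where $c_0>0$ is an absolute constant.

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
\emph{Step 1: truncation.} Let $Y_i=p_i\wedge(1-\eta)$. This variable has an atom of mass $\rho=1-F(1-\eta)>0$ at its largest value. For $y\in[0,1-\eta]^n$, define a product measure $\nu_y$ as follows. Its $i$th factor is the point mass at $y_i$ if $y_i<1-\eta$, and is $F$ conditioned on $[1-\eta,1]$ otherwise. Then $\nu_Y$ is the conditional law of $p$ given $Y$.

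Put $r_j=\Prob(p\in A_j)$. Since $\nu_y$ increases stochastically with $y$, the set
\[
B_j=\{y:\ \nu_y(A_j)\ge r_j-\epsilon\}
\]
is a lower set. Since $\nu_Y(A_j)\in[0,1]$ has mean $r_j$, we have $\Prob(Y\in B_j)\ge\epsilon$.

\emph{Step 2: choosing $J$.} Let $B$ be a lower set of values of $Y$. Every nonempty fiber of $B$ in direction $i$ contains $0$. A fiber of probability less than one omits the atom $1-\eta$, so it has probability at most $1-\rho$. Fixing $Y_i=0$ therefore raises the probability of $B$ by at least $\rho$ times the influence of $i$. It also leaves a lower set in the remaining coordinates.

Start from $B_j$ and repeatedly fix a most influential coordinate to zero. As long as the probability is below $1-\epsilon$ and at least three coordinates remain, \eqref{eq:kkl} shows that each step gains at least $c_0\rho\epsilon(1-\epsilon)(\log n)/n$. For large $n$, the probability thus reaches $1-\epsilon$ after $O(n/\log n)$ steps. Let $J$ be the union of the coordinates chosen for $j=1,\dots,d$. Write $Y^J$ and $p^J$ for the vectors with these coordinates set to zero. Since $B_j$ is a lower set, $\Prob(Y^J\in B_j)\ge1-\epsilon$ for every $j$.

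\emph{Step 3: removing large values outside $S$.} Condition on $Y^J=y$, so that $p^J$ has law $\nu_y$. Apply Lemma~\ref{lem:entropy} under $\nu_y$ to the event $A_j$. If $g>0$, then some point of $A_j$ agrees with $p^J$ on $S$ and is at least $y$ outside $S$. The vector $\tilde p$ agrees with $p^J$ on $S$ and is at most $y$ outside $S$. Hence $g>0$ implies $\tilde p\in A_j$, and so
\[
\Prob(\tilde p\in A_j\mid Y^J=y)\ge\nu_y(A_j)^x.
\]
Integrating over $y\in B_j$ proves the lemma.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:tail}(a)}

We declare a random set of hypotheses false, redraw their $p$-values many times, and report the draw with the largest FDP.

First we represent the data as a function of a family $\omega$ of independent variables. In a two-group model, take $\omega_i=(\theta_i,p_i)$. For a configuration in $\Pnull$, take $\omega_i=p_i$ for $i\in\mathcal H_0$. In this case add an independent uniform variable $\omega_0$, which is used to generate the non-null $p$-values from their conditional law. Write $Y(\omega)=\FDP\cdot\ind{K\ge k}$.

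Let $\epsilon=(\log k/k)^{1/3}\in(0,1)$. Fix $x\in(0,1]$ and put $I_x=\int_0^1\Prob(Y>z)^x\,dz\le1$. We must show that $xI_x\le\alpha+3\epsilon$, so we may assume $x>\epsilon$. Set
\[
x'=\frac{x-\epsilon}{1-\epsilon},\qquad \zeta=\epsilon^{1/\epsilon},\qquad M=\lfloor\zeta^{-2}\rfloor.
\]
Let $S$ be an $x'$-random subset of the index set of $\omega$. Draw $\omega_S$ once, and complete it $M$ times independently to obtain $\omega^1,\dots,\omega^M$. Each $\omega^j$, taken alone, has the law of $\omega$ and is independent of $S$. Let $p^j,K_j,V_j,Y_j$ be the corresponding quantities, and let $j^*$ be the first index that maximizes $Y_j$.

\emph{Step 1: using validity.} Let $\mathcal H_0'$ be the set of null hypotheses whose index lies in $S$. This set and its $p$-values are the same in all $M$ copies. Conditionally on $S$ and $\mathcal H_0'$, the vector $p^{j^*}$ with null set $\mathcal H_0'$ is therefore a configuration in $\Pnull$. Define
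\[
Y_j'=\frac{|R(p^j)\cap\mathcal H_0'|}{1\vee K_j}\,\ind{K_j\ge k}.
\]
Robust validity gives $\E[Y'_{j^*}]\le\alpha$.

Given $\omega^j$, the numerator of $Y_j'$ is binomial with parameters $V_j\le K_j$ and $x'$. By Hoeffding's lemma, $\E[\exp\{t(x'Y_j-Y_j')\}]\le\exp(t^2/(8k))$ for all $t$. The usual bound for a maximum of sub-Gaussian variables yields
\[
\E\Big[\max_j\,(x'Y_j-Y_j')\Big]\le\sqrt{\frac{\log M}{2k}}\le\sqrt{\frac{\log(1/\epsilon)}{\epsilon k}}\le\epsilon,
\]
where the last step uses $1/\epsilon\le k$. Hence
\begin{equation}\label{eq:step1}
\alpha\ge x'\,\E\big[\max_jY_j\big]-\epsilon.
\end{equation}

\emph{Step 2: the largest of the $M$ draws.} Fix $z\in[0,1)$ and let $g=\Prob(Y_1>z\mid S,\omega_S)$. Then $\Prob(\max_jY_j>z)=\E[1-(1-g)^M]$. For every $g\in[0,1]$ we have
\[
1-(1-g)^M\ge g^\epsilon-\epsilon.
\]
Indeed, the right side is negative if $g<\zeta$. If $g\ge\zeta$, then $(1-g)^M\le(1+M\zeta)^{-1}\le\epsilon$, because $M\zeta\ge\zeta^{-1}-1\ge\epsilon^{-1}-1$.

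Since $\epsilon+(1-\epsilon)x'=x$, Lemma~\ref{lem:entropy} gives $\Prob(\max_jY_j>z)\ge\Prob(Y>z)^x-\epsilon$. Integrate over $z$ and substitute in \eqref{eq:step1}. As $x-\epsilon\le x'\le1$, we obtain
\[
\alpha\ge x'(I_x-\epsilon)-\epsilon\ge xI_x-3\epsilon.
\]
This proves the bound on the norm, and \eqref{eq:tail} follows from Lemma~\ref{lem:norm}.\qed

\subsection{Lower bounds in Theorem~\ref{thm:main}}\label{sec:lower}

The main step is a constraint on the limit law of the fraction of rejected hypotheses.

\begin{proposition}\label{prop:key}
Consider valid level-$\alpha$ rules along a sequence $n\to\infty$ for which $K/n\to U$ in distribution in the two-group model. Then $\E[a(U)]\le\kappa\alpha$. If the rules are deterministic, and are either all robustly valid or all monotone, then $\nrm{a(U)}\le\kappa\alpha$.
\end{proposition}

\begin{proof}
We work in the relabeled model, where $K$ has the same law. We must bound the mean or the norm of $\bar a(U)$ by $\alpha$.

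\emph{General and robustly valid rules.} Let $Y_n=\FDP\cdot\ind{K\ge\sqrt n}$. For $z\ge0$ and $\tau>0$, the set $\{u:u>\tau,\ \bar a(u)>z+\tau\}$ is open in $[0,1]$. By \eqref{eq:fdp} and the portmanteau theorem,
\[
\liminf_n\Prob(Y_n>z)\ge\Prob(U>\tau,\ \bar a(U)>z+\tau).
\]
As $\tau\downarrow0$ the right side tends to $\Prob(\bar a(U)>z)$, because $\bar a(0)=0$. Fatou's lemma now gives $\E[\bar a(U)]\le\liminf_n\E[Y_n]\le\alpha$ and $\nrm{\bar a(U)}\le\liminf_n\nrm{Y_n}$. For deterministic robustly valid rules, the last quantity is at most $\alpha$ by Theorem~\ref{thm:tail}(a).

\emph{Monotone rules.} Fix $x\in(0,1]$, $\eta,\epsilon\in(0,1/2)$ and a grid $0=u_0<u_1<\dots<u_d<1$. The sets $A_j=\{p:K(p)>u_jn\}$ are lower sets. Moreover, $\liminf_n\Prob(p\in A_j)\ge q_j$, where $q_j=\Prob(U>u_j)$. Take $S$, $J$ and $\tilde p$ from Lemma~\ref{lem:bias}.

Apply the rule to $\tilde p$. Declare hypothesis $i$ null if it was null in the relabeled model and $i\in S\setminus J$. Given $S$ and the labels, the coordinates of $\tilde p$ are independent, and the declared nulls are uniform. By validity, the resulting false discovery proportion satisfies $\E[\widetilde{\FDP}]\le\alpha$.

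To bound it from below, let $p'$ be the vector \eqref{eq:tilde} with $J$ replaced by the empty set, and label it in the same way. Its coordinates and labels are iid. The null probability is $x\bar\pi$, and the marginal density
\[
h(t)=xf(t)+\frac{1-x}{1-\eta}\,f\Big(\frac t{1-\eta}\Big)\ind{t<1-\eta}
\]
is nonincreasing. Since $p_i'\ge(1-\eta)p_i$, we have $H^{-1}\ge(1-\eta)F^{-1}$. The set $R(\tilde p)$ is a function of $p'$, so Lemma~\ref{lem:lln} applies to it. Removing $J$ from the null set changes the number of false discoveries by at most $|J|=o(n)$. Hence, with $\tilde U=K(\tilde p)/n$,
\[
\widetilde{\FDP}\ge x(1-\eta)\,\bar a(\tilde U)\,\ind{\tilde U>u_1}-o_P(1).
\]
Put $\Delta_j=\bar a(u_j)-\bar a(u_{j-1})\ge0$. Then $\bar a(\tilde U)\ind{\tilde U>u_1}\ge\sum_j\Delta_j\ind{\tilde p\in A_j}$. All these variables are bounded, so we may take expectations and let $n\to\infty$. Lemma~\ref{lem:bias} gives
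\[
\alpha\ge x(1-\eta)(1-\epsilon)\sum_{j=1}^d\Delta_j\,(q_j-\epsilon)_+^x.
\]
Letting $\eta,\epsilon\downarrow0$, we find
\[
\alpha\ge x\sum_{j=1}^d\Delta_jq_j^x=x\int_0^\infty\Prob\Big(\sum_{j=1}^d\Delta_j\ind{U>u_j}>z\Big)^x\,dz.
\]
Along the dyadic grids, $\sum_j\Delta_j\ind{U>u_j}$ increases to $\bar a(U)$, since $\bar a$ is continuous on $(0,1]$ and $\bar a(0)=0$. Monotone convergence and a supremum over $x$ give $\nrm{\bar a(U)}\le\alpha$.
\end{proof}

Now take any sequence of rules in one of the classes of Theorem~\ref{thm:main}. Pass to a subsequence along which the FNR tends to its limit inferior and $K/n$ converges in distribution to some $U$. Let $\chi:[0,1]\to[0,1]$ be continuous and zero near $1$. By \eqref{eq:fnp}, $\lim_n\FNR\ge\E[\chi(U)b(U)]$. Let $\chi$ increase to the indicator of $[0,1)$. Since $b(1)=0$, this and \eqref{eq:m} give
\[
\lim_n\FNR\ge\E[b(U)]\ge\E[\mF(a(U))].
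\]
By Proposition~\ref{prop:key}, $Z=a(U)$ is feasible at level $\kappa\alpha$ in \eqref{eq:d} for part (a), and in \eqref{eq:NW} for part (b). This proves both lower bounds.\qed

\subsection{Upper bounds in Theorem~\ref{thm:main}}\label{sec:upper}

We use one construction with three different coins. Write $|\cdot|_\circ$ for $\nrm{\cdot}$ in part (a) and for the mean in part (b). Fix $Z\in[0,1]$ with $|Z|_\circ\le\kappa\alpha$, and fix $\delta\in(0,1)$. It suffices to construct rules that belong to the required class for all large $n$ and satisfy
\begin{equation}\label{eq:goal}
\limsup_n\FNR\le\E[\mF(Z)]+2\delta.
\end{equation}

\paragraph{The distribution of the level.}
Let $L_0=(Z\wedge\pi_0)/\pi_0$, so that $\bar\pi|L_0|_\circ\le\alpha$. For $\epsilon>0$, and with a Bernoulli factor independent of $L_0$, put
\[
L=\Bern(1-\delta)\cdot\min\{1,\ \epsilon(\lfloor L_0/\epsilon\rfloor+1)\}.
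\]
Then $\E[L]\le(1-\delta)(\E[L_0]+\epsilon)$. Treating $x\le\alpha/2$ and $x>\alpha/2$ separately in \eqref{eq:norm} gives
\[
\nrm L\le\max\big\{\alpha/2,\ (1-\delta)^{\alpha/2}(\nrm{L_0}+\epsilon)\big\}.
\]
In either case $\bar\pi|L|_\circ<\alpha$ when $\epsilon$ is small. Choose constants $\bar\pi<\pi''<\pi'\le2$ with $\pi'|L|_\circ<\alpha$. Then choose $\lambda<1$ so close to $1$ that
\[
1-\lambda\le\alpha/8\qquad\text{and}\qquad1-F(\lambda)<\pi''(1-\lambda).
\]
Let $0=l_0<l_1<\cdots$ be the finitely many values of $L$. Put $s_j=\Prob(L\ge l_j)$, and define the nonincreasing function
\[
Q(s)=\sum_{j\ge1}(l_j-l_{j-1})\ind{s\le s_j}.
\]

\paragraph{The rule.}
Recall that BH at level $l>0$ finds the largest $K$ with $p_{(K)}\le lK/n$, or sets $K=0$ if there is none. It then rejects the $K$ hypotheses with $p_i\le lK/n$. At level $0$ we reject nothing. Let
\[
N=\#\{i:p_i>\lambda\},\qquad G=\{N\le\pi''(1-\lambda)n\}.
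\]
The event $G$ bounds a Storey-type estimate of the null proportion \cite{STS04}. Given a coin $\xi\in[0,1]$, the rule is as follows.
\begin{quote}
Run BH at level $Q(\xi)$. Keep its output if $G$ holds and there are at least $n^{3/4}$ rejections. Otherwise reject nothing.
\end{quote}

\paragraph{Its FDR.}
Under a configuration in $\Pnull$, let $\Delta=\sup_{t\in[0,1]}(\#\{i\in\mathcal H_0:p_i\le t\}-n_0t)$. The null $p$-values can be coupled to dominate iid uniform variables. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90} therefore gives $\Prob(\Delta>t\sqrt n)\le2e^{-2t^2}$, and so $\E[\Delta]\le2\sqrt n$. Since $V\le n_0Q(\xi)K/n+\Delta$,
\begin{equation}\label{eq:fdr}
\FDR\le\frac{n_0}n\,\E[Q(\xi)\mathbf 1_G]+2n^{-1/4}.
\end{equation}
If $n_0>\pi'n$, Hoeffding's inequality applied to the nulls gives $\Prob(G)\le\exp\{-2(\pi'-\pi'')^2(1-\lambda)^2n\}$. To prove validity for large $n$, it thus remains to consider $1\le n_0\le\pi'n$.

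\paragraph{Its FNR.}
Define $\beta(0)=\pi_1$, $\beta(1)=0$, and $\beta(l)=\inf\{b(u):a(u)<\pi_0l\}$ for $0<l<1$. This function is nonincreasing. When the Bernoulli factor is $1$, either $L=1$ or $L>L_0$. Hence $\E[\beta(L)]\le\E[\mF(Z)]+\delta$.

In the two-group model, $\Prob(G)\to1$. We claim that the rule with a fixed level $l$ has $\FNP\le\beta(l)+o_P(1)$. This is clear for $l\in\{0,1\}$, so let $0<l<1$. The rejection set is almost surely $\{i:p_i\le T\}$, where $T=lK/n\le l$. By the Glivenko--Cantelli theorem, $\FNP=b(F(T))+o_P(1)\le b(0)+o_P(1)$.

Next let $u>0$ satisfy $a(u)<\pi_0l$. Then $t=F^{-1}(u)<lu$. With probability tending to one, $k=\#\{i:p_i\le t\}$ satisfies $k\ge n^{3/4}$ and $p_{(k)}\le t\le lk/n$. On this event and on $G$, we have $K\ge k$ and $T\ge t$. Thus $\FNP\le b(u)+o_P(1)$, which proves the claim.

Since $Q$ takes finitely many values, $\FNR\le\E[\beta(Q(\xi))]+o(1)$, however $\xi$ depends on the data. Moreover,
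\[
\E[\beta(Q(\xi))]=\beta(0)-\sum_{j\ge1}\big(\beta(l_{j-1})-\beta(l_j)\big)\,\Prob(\xi\le s_j).
\]
Replacing each $\Prob(\xi\le s_j)$ by $s_j$ gives $\E[\beta(L)]$. So \eqref{eq:goal} holds provided that, in the two-group model,
\begin{equation}\label{eq:coin}
\liminf_n\Prob(\xi\le s)\ge s-\delta\qquad\text{for all }s\in(0,1].
\end{equation}

\paragraph{The coin for part (a).}
Take
\[
\xi=\big(\max_ip_i\big)^{\pi'n}.
\]
The rule is deterministic and symmetric. It is monotone, because lowering a $p$-value preserves $G$ and cannot lower $Q(\xi)$. For $1\le n_0\le\pi'n$, put $x=n_0/(\pi'n)\in(0,1]$. Using only the nulls, we get $\Prob(\xi\le s)\le s^x$ on $\Pnull$. Therefore
\[
\frac{n_0}n\,\E[Q(\xi)]\le\pi'x\sum_{j\ge1}(l_j-l_{j-1})s_j^x=\pi'x\int_0^\infty\Prob(L>z)^x\,dz\le\pi'\nrm L<\alpha.
\]
By \eqref{eq:fdr}, the rule is robustly valid for all large $n$. In the two-group model,
\begin{equation}\label{eq:xi}
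\Prob(\xi\le s)=F\big(s^{1/(\pi'n)}\big)^n\to s^{\bar\pi/\pi'}\ge s.
\end{equation}
So \eqref{eq:coin} holds, and part (a) is proved.

\paragraph{The coins for part (b).}
First let $\xi$ be an external uniform variable. The rule is monotone for each value of $\xi$, and \eqref{eq:coin} holds. Since $\pi'\E[Q(\xi)]=\pi'\E[L]<\alpha$, it is robustly valid for large $n$.

For a deterministic symmetric rule, fix an integer $d\ge1/\delta$ and take $\xi=(1+(N\bmod d))/d$. If the $p$-values are independent, $N$ is a sum of independent Bernoulli variables. Its characteristic function $\varphi$ then satisfies
\[
|\varphi(t)|\le\exp\{-2\,\mathrm{var}(N)\sin^2(t/2)\}.
\]
By Fourier inversion, $N\bmod d$ tends to the uniform law as $\mathrm{var}(N)\to\infty$, at a rate depending only on $d$ and $\mathrm{var}(N)$. This gives \eqref{eq:coin}.

To check validity, take a configuration in $\Pind$ with $n_0\le\pi'n$. Let $\sigma=\sum_{i\in\mathcal H_0}\Prob(p_i\le\lambda)$. There are three cases.
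\begin{itemize}
\item If $n_0\le\alpha n/2$, the first term in \eqref{eq:fdr} is at most $\alpha/2$.
\item Suppose $n_0>\alpha n/2$ and $\sigma\le\sqrt n$. On $G$ we have $N\le\alpha n/4$, so at least $\alpha n/4$ nulls have $p_i\le\lambda$. Markov's inequality gives $\Prob(G)\le4/(\alpha\sqrt n)$.
\item Suppose $\sigma>\sqrt n$. Each null exceeds $\lambda$ with probability at least $1-\lambda$, so $\mathrm{var}(N)\ge(1-\lambda)\sqrt n$. Hence $\Prob(\xi\le s)\le s+o(1)$, and the first term in \eqref{eq:fdr} is at most $\pi'\E[L]+o(1)$.
\end{itemize}
These bounds are uniform over configurations. The rule is therefore valid for large $n$, which completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:tail}(b)}

Here $\kappa=1$ and $a(0+)=0$. Use the rule constructed for Theorem~\ref{thm:main}(a). For each fixed level $l>0$, there is $u>0$ with $a(u)<\pi_0l$. The argument above then shows that $K/n\ge u-o_P(1)$. Since $V/n=\pi_0lK/n+o_P(1)$, the FDP at level $l$ tends to $\pi_0l$ in probability. Therefore the rule has $\FDP=\pi_0Q(\xi)+o_P(1)$.

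By \eqref{eq:xi}, this FDP has a limit law. That law tends to the law of $\pi_0L$ as $\pi'\downarrow\bar\pi$, and the law of $\pi_0L$ tends to that of $Z$ as $\epsilon,\delta\downarrow0$. For each choice of the constants, the rule is robustly valid for all large $n$. A diagonal sequence, rejecting nothing for the finitely many initial values of $n$, has the stated properties.\qed

\section{Extensions}\label{sec:ext}

\subsection{Maximizing the expected number of true discoveries}

Following \cite{NW23}, let EFN be the expected number of false non-discoveries divided by $n$. Put $\tilde b(u)=(1-u)b(u)$ and $\mathsf{mEFN}^*(z)=\inf\{\tilde b(u):a(u)\le z\}$.

\begin{theorem}
Theorem~\ref{thm:main} holds for the EFN in place of the FNR, with $\mF$ replaced by $\mathsf{mEFN}^*$ in \eqref{eq:NW} and \eqref{eq:d}.
\end{theorem}

\begin{proof}
The function $\tilde b$ is continuous and nonincreasing, with $\tilde b(0)=\pi_1$ and $\tilde b(1)=0$. By Lemma~\ref{lem:lln}, the number of false non-discoveries divided by $n$ is at least $\tilde b(K/n)-o_P(1)$. For the rejection set $\{i:p_i\le T\}$ it equals $\tilde b(F(T))+o_P(1)$, uniformly in $T$. Proposition~\ref{prop:key} and the validity proofs do not involve the objective. Sections~\ref{sec:lower} and~\ref{sec:upper} thus apply with $\tilde b$ in place of $b$.
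\end{proof}

\subsection{Validity over two-group models only}

For symmetric monotone rules, the lower bound needs only iid models.

\begin{theorem}
Consider a sequence of deterministic, monotone and symmetric rules. Suppose that each has FDR at most $\alpha$ in every iid mixture of uniform nulls and a non-null law with concave distribution function, where an atom at $0$ is allowed. Then $\liminf_n\FNR\ge\dF(\kappa\alpha)$ in every two-group model with nonincreasing $f_1$.
\end{theorem}

\begin{proof}
We modify the monotone case of Proposition~\ref{prop:key}. The sets $A_j$ are now symmetric lower sets. The probability bound of Lemma~\ref{lem:bias} therefore holds for every $J$ with $|J|\ge Cn/\log n$. Take $J$ to be a $(\log n)^{-1/2}$-random subset, independent of $S$. It has the required size with probability tending to one, and $|J|=o_P(n)$.

With this choice, the coordinates of $\tilde p$ and their labels are iid. The non-null law is a mixture of an atom at $0$ and a density proportional to the nonincreasing function $h-x\bar\pi$. Hence $\E[\widetilde{\FDP}]\le\alpha$ by assumption. Lemma~\ref{lem:lln} allows $R(\tilde p)$ to be a randomized function of $p'$, so the rest of Section~\ref{sec:lower} is unchanged.
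\end{proof}

\section{Conclusions and Discussions}\label{sec:disc}

The compound oracle of \cite{NW23} improves on a fixed threshold by letting the FDP fluctuate. We have determined how far deterministic rules can exploit this under frequentist FDR control, if they are monotone or robustly valid. The answer is given by the norm \eqref{eq:norm}. A choice between two levels can be derandomized at no cost when the higher level has probability at least $1/e$. Levels far above $\alpha$ can be used only with exponentially small probability.

Our optimal rules serve to show that the lower bounds are exact. We do not propose them for data analysis, since their output can hinge on the least significant $p$-value.

Two questions remain. First, the rules are tuned to the model in which their FNR is evaluated. We have not determined what a single monotone rule can attain over a family of alternatives. Second, for monotone rules that are valid only on $\Pind$, our argument sets up to order $n/\log n$ of the $p$-values to zero. It therefore does not cover sparse models with far fewer rejections, where Theorem~\ref{thm:tail}(a) still applies to robustly valid rules.

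\appendix

\section{Comparison of the three tradeoffs}\label{app:gauss}

Write $\Gamma(z)=\pi_1-\mF(z)$. This function is bounded and nondecreasing, with $\Gamma(0)=0$, and
\[
\pi_1-\dF(\alpha)=\sup_{\nrm Z\le\alpha}\E[\Gamma(Z)],\qquad\pi_1-\cF(\alpha)=\sup_{\E[Z]\le\alpha}\E[\Gamma(Z)].
\]

\subsection{Proof of Theorem~\ref{thm:gauss}}

Let $\bar\Phi=1-\Phi$ and $u=\pi_0\bar\Phi(s)+\pi_1\bar\Phi(s-\mu)$. Then
\[
a(u)=\frac{\pi_0\bar\Phi(s)}u,\qquad\pi_1-b(u)=\frac{\pi_0\pi_1(\bar\Phi(s-\mu)-\bar\Phi(s))}{1-u}.
\]
The function $a$ is a strictly increasing bijection from $[0,1]$ to $[0,\pi_0]$, so $\Gamma(a(u))=\pi_1-b(u)$. As $s\to\infty$, Mills' ratio gives $\log(1/a(u))=\mu s+O(1)$ and $\log(\pi_1-b(u))=-s^2/2+O(s)$. Since $\Gamma$ is positive on $(0,1]$, there is a constant $C$ such that
\begin{equation}\label{eq:gamma}
\Big|\log\Gamma(e^{-y})+\frac{y^2}{2\mu^2}\Big|\le C(1+y)\qquad\text{for all }y\ge0.
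\end{equation}
This proves the first expansion. Maximizing $ry-y^2/(2\mu^2)+C(1+y)$ over $y$ also gives
\begin{equation}\label{eq:power}
\Gamma(z)\le z^r\exp\{\mu^2(r+C)^2/2+C\}\qquad\text{for }z\in[0,1],\ r\ge1.
\end{equation}

For the second expansion, let $\nrm Z\le\alpha$ and take $r=\ell/\mu^2$, which exceeds $1$ for small $\alpha$. By \eqref{eq:power} and Lemma~\ref{lem:norm},
\[
\log\E[\Gamma(Z)]\le r\log r-r\ell+\frac{\mu^2(r+C)^2}2+C=-\frac{\ell^2}{2\mu^2}+\frac{\ell\log\ell}{\mu^2}+O(\ell).
\]
Conversely, the variable $Z_\ell$ of Lemma~\ref{lem:norm} lies in $[0,1]$ for small $\alpha$. By \eqref{eq:gamma},
\[
\log\E[\Gamma(Z_\ell)]=-\ell-\frac{(\ell-\log\ell-1)^2}{2\mu^2}+O(\ell)=-\frac{\ell^2}{2\mu^2}+\frac{\ell\log\ell}{\mu^2}+O(\ell).
\]

For the third expansion, \eqref{eq:power} with $r=1$ gives $\pi_1-\cF(\alpha)=O(\alpha)$. The choice $Z=\pi_0\Bern(\alpha/\pi_0)$ gives $\pi_1-\cF(\alpha)\ge\alpha\pi_1/\pi_0$.\qed

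\subsection{Proof of Proposition~\ref{prop:compare}}

For (a), write the minimizer as $Z=\alpha_1+(\alpha_2-\alpha_1)\Bern(q)$, with $\alpha_1\le\alpha_2$ and $q\ge1/e$. The expression in \eqref{eq:norm} equals $x\alpha_1+xq^x(\alpha_2-\alpha_1)$. It is nondecreasing on $(0,1]$, since $1+x\log q\ge0$ there. Hence $\nrm Z=\E[Z]\le\alpha$, and $Z$ is feasible in \eqref{eq:d}.

For (b), fix $\epsilon>0$. There is a constant $C$ such that $\Gamma(z)\le(c+\epsilon)z^r+Cz^{r+1}$ on $[0,1]$. By Lemma~\ref{lem:norm}, $\pi_1-\dF(\alpha)\le(c+\epsilon)(r\alpha)^r+O(\alpha^{r+1})$. On the other hand, $\E[\Gamma(Z_r)]=e^{-r}\Gamma(er\alpha)\sim c(r\alpha)^r$.\qed

\section{Proofs of auxiliary results}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:norm}}

For each $x\in(0,1]$, we have $x\gamma\,\Prob(Z\ge\gamma)^x\le\alpha$. Taking $x=e\alpha/\gamma$ gives the tail bound.

The moment bound is the standard embedding of $L^{r,1}$ in $L^r$. Let $I(z)=\int_0^z\Prob(Z>t)^{1/r}\,dt$. Then $z\,\Prob(Z>z)^{1/r}\le I(z)\le r\alpha$, and so
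\[
\E[Z^r]=\int_0^\infty rz^{r-1}\Prob(Z>z)\,dz\le\int_0^\infty rI(z)^{r-1}I'(z)\,dz\le(r\alpha)^r.
\]
Finally, $\nrm{Z_r}=er\alpha\sup_{0<x\le1}xe^{-rx}=\alpha$, with the supremum at $x=1/r$. The two equalities follow by substitution.\qed

\subsection{Proof of Lemma~\ref{lem:lln}}

Let $W_i=\pi/h(p_i)\in[0,1]$. Given $p$ and the auxiliary randomness, the labels are independent, and hypothesis $i$ is null with probability $W_i$. By Chebyshev's inequality, $V=\sum_{i\in R}W_i+O_P(\sqrt n)$. For every $w\in[0,1]$,
\[
\frac1n\sum_{i\in R}W_i\ge\frac{wK}n-\frac1n\sum_{i=1}^n(w-W_i)_+=\frac{wK}n-\E[(w-W_1)_+]+o_P(1).
\]
The error is uniform in $w$, because the summands are $1$-Lipschitz in $w$.

The case $K=0$ is trivial. For $u\in(0,1]$, put $t=H^{-1}(u)$ and $w=\pi/h(t-)$. Since $h$ is nonincreasing,
\[
\E[(w-W_1)_+]=\int_0^t(wh(s)-\pi)\,ds=wu-\pi t.
\]
Using this value of $w$ with $u=K/n$ gives $V/n\ge\pi H^{-1}(K/n)-o_P(1)$.\qed

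\end{document}
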